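# Critical Lipschitz Constants for Safe Iterative Learning Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative learning control can learn an unknown Lipschitz term in the dynamics without violating constraints. However, known guarantees can require a number of iterations that is exponential in the horizon $T$. We determine when this is necessary for a known stabilizable linear system perturbed by an unknown, time-varying, $m$-Lipschitz function of the state. For noise-free tracking of references joined to the initial trajectory by a path with fixed constraint margin and bounded length, we identify two critical values $m_{\rm fb}\le m_{\rm st}$. The minimax number of iterations of deterministic safe schemes is bounded in $T$ for $m<m_{\rm fb}$, linear for $m_{\rm fb}<m<m_{\rm st}$, and exponential for $m>m_{\rm st}$. If the states along the path are supplied, we obtain the exponent exactly. Below $m_{\rm st}$, our upper bounds need no controllability and extend to small bounded noise, given a baseline controller that keeps the plant near its initial trajectory.

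## I. Introduction

Iterative learning control (ILC) corrects the input of a system that repeats one task, using the measurements of earlier repetitions [1]. If the system is constrained, the constraints must also hold in the iterations spent on learning. This can be ensured with an exact model [2] or, through constraint tightening, with an uncertain linear one [3].

Recently, Zuliani, Balta, Rupenyan and Lygeros [4] proposed to learn the uncertainty. Their plant is a known linear system $(A,B)$ plus an unknown $m$-Lipschitz function of the state. Their scheme combines ILC, tube-based predictive control and set-membership estimation. It is safe, and it is shown to approach a neighborhood of a realizable reference if its iterates remain strictly feasible. No bound on the number of iterations is given, however. The tube radius is multiplied at each time-step by $\bar m=\|A+BK\|+m$, where $K$ is a feedback gain. If $\bar m>1$ and the constraints are bounded, each iteration therefore places its early states within $O(\bar m^{-T})$ of states already visited.

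A similar exponential appears in safe exploration, which originates in [5]. The scheme of [6] reaches near-optimal performance within a connected set of safe policies, but its bounds are exponential in the horizon when the closed-loop Lipschitz constant exceeds one. The bounds in [7] are polynomial, but assume Gaussian noise and constrain only an expected cost. The authors of [8] alternate between a Lipschitz set estimate and its maximal safe set. They prove convergence to an equilibrium, allowing resets to arbitrary states.

These works leave open whether the exponential belongs to the methods or to the problem, and hence how much uncertainty safe learning can handle. Xie and Guo [9] answered the analogous question for unconstrained adaptive stabilization of scalar plants, where the critical Lipschitz constant is $3/2+\sqrt2$.

*Contribution.* We answer this question for the model of [4] with constant matrices. Consider the linear systems $(A+\Delta_t,B)$ with $\|\Delta_t\|\le m$. Let $m_{\rm fb}$ be the threshold up to which a single feedback stabilizes all of them. Let $m_{\rm st}$ be the threshold up to which each can be stabilized, uniformly, by a controller that knows it. For the noise-free tracking problem of Section II, Theorem 3 gives the following.

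| Lipschitz bound | Minimax number of safe iterations |
|---|---|
| $m<m_{\rm fb}$ | $O(1)$ |
| $m_{\rm fb}<m<m_{\rm st}$ | $\Theta(T)$ |
| $m>m_{\rm st}$ | $e^{\Theta(T)}$ |

The threshold for polynomially many safe iterations is thus the threshold for stabilization with a perfect model. The linear cost in the middle regime disappears if a locally stabilizing baseline controller is given (Theorem 2).

The main difficulty is that the plant need not be controllable. Some states can then never be measured, although they are reached by models that the data do not exclude. We show that such models cannot get far from the measured states.

*Outline.* Section II states the problem and Section III defines the critical constants. Section IV presents the scheme, Section V proves the bounds, and Section VI contains examples.

*Notation.* Time intervals $[s,t]$ contain integers only. We write $\|\cdot\|$ for the $\infty$-norm of a vector, the induced norm of a matrix, and the maximum over time for a sequence. Moreover, $\mathcal B(r)=\{x:\|x\|\le r\}$, $\oplus$ is the Minkowski sum, $(a)_+=\max\{a,0\}$, and $\log^+a=\log\max\{1,a\}$. The map $\pi$ projects state-input pairs onto states.

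## II. Problem formulation

For iterations $k\in\mathbb N$ and times $t\in[0,T-1]$, let
$$x_k(t+1)=Ax_k(t)+Bu_k(t)+f(x_k(t),t)+w_k(t).\tag{1}$$
The state $x_k(t)\in\mathbb R^n$ is measured. The pair $(A,B)$ is known and stabilizable, and $B$ has full column rank $n_u\ge1$. We write $y=(x,u)$, and include an input at time $T$ that has no effect. A sequence is *feasible* if $y(t)\in\mathscr X_t$ for all $t$, where the sets $\mathscr X_t$ are known and bounded. Iterations cannot be interrupted.

**Assumption 1.** The function $f$ belongs to the set $\mathcal F_m$ of functions $g$ for which every $g(\cdot,t)$ is $m$-Lipschitz on $\mathbb R^n$. Moreover, $\|w_k(t)\|\le\bar w$, and $x_k(0)$ lies in a set $\mathcal I$ containing a nominal state $\bar x$. The constants $m>0$ and $\bar w\ge0$ are known.

**Assumption 2.** Iteration $y_0$ was recorded under a known *baseline* feedback $u=\kappa_t(x)$. Every run of (1) under $\kappa$ is feasible and stays within a known distance $\sigma$ of $y_0$.

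If $\bar w=0$ and $\mathcal I=\{\bar x\}$, any feasible $y_0$ satisfies Assumption 2, with $\kappa_t\equiv u_0(t)$ and $\sigma=0$.

Let $G^g_t(y)=Ax+Bu+g(x,t)$. For $g\in\mathcal F_m$ this map is $L$-Lipschitz, where
$$L:=3+\|A\|+\|B\|+2m .$$
The *$g$-defect* of a sequence $y$ at time $t$ is $\|x(t+1)-G_t^g(y(t))\|$. A *$g$-trajectory* $z=(z_x,z_u)$ is a sequence whose $g$-defects vanish. It has *margin* $\delta$ if $z(t)\oplus\mathcal B(\delta)\subseteq\mathscr X_t$ for all $t$.

Let $z^0$ be the noise-free run under $\kappa$ from $\bar x$. We denote by $\mathscr C_\delta$ the set of endpoints of continuous paths that start at $z^0$ and consist of $f$-trajectories from $\bar x$ with margin $\delta$. The subset reached by paths of length at most $\ell$ is $\mathscr C_{\delta,\ell}$. A connected benchmark of this kind is also used in [6].

We study the number of iterations through the following problem.

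**Problem $\mathcal P$.** Let $\bar w=0$ and $\mathcal I=\{\bar x\}$. Fix $\delta\in(0,1/2]$, $\ell\ge1/2$ and $\varepsilon>0$.

- A *task* consists of sets $\mathscr X_t\subseteq\mathcal B(1)$, a feasible iteration $y_0$, and a state reference $r$.
- A *scheme* selects each input deterministically from the task and all measurements so far. It is *safe* if all its iterations are feasible for every $f\in\mathcal F_m$ that has $y_0$ as a trajectory.

Find the least $k$, denoted $\mathsf N(T)$, such that every task admits a safe scheme achieving $\min_{j\le k}\|x_j-r\|\le\varepsilon$ whenever $r=z_x$ for some $z\in\mathscr C_{\delta,\ell}$.

In the *guided* version, the task also contains a path of state sequences from $x_0$ to $r$. Tracking is required only if this guide is the state part of a path as in the definition of $\mathscr C_{\delta,\ell}$. Safety is required regardless. We denote the resulting number by $\mathsf N_{\rm g}(T)\le\mathsf N(T)$.

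**Remark 1.** Connectedness cannot be dropped. Take $A=0$, $B=1$, $T=2$, $\mathscr X_t=\mathcal B(1)$, $y_0=0$ and $m>10$. Let $f(\cdot,0)=0$ and $f(x,1)=m(\frac14-|x-\frac14|)_+$. The reference $(0,\frac12,0)$ is realizable with margin $\frac12$, but every $x(1)\in(\frac2m,\frac12-\frac2m)$ leads to a violation. A safe scheme cannot cross this interval, because at distance $\nu$ from the data the next state is uncertain by $\pm m\nu$ when the measured values are zero, and the Lipschitz bound never excludes that $f(x,1)=m(x)_+$. For this second function, which agrees with $f$ on $x\le\frac2m$, every $x(1)>\frac2m$ leads to a violation.

## III. Problem reformulation

### A. Two growth rates

The difference of two trajectories of the same plant satisfies
$$e(t+1)=(A+\Delta_t)e(t)+Bv(t),\qquad\|\Delta_t\|\le m,\tag{2}$$
because $\{\Delta e:\|\Delta\|\le m\}=\mathcal B(m\|e\|)$. For a controller that does not know $\Delta$, define $V_0(e)=\|e\|$ and
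$$V_{j+1}(e)=\inf_v\max_{\|\Delta\|\le m}V_j\big((A+\Delta)e+Bv\big),\qquad a_j=\max_{\|e\|=1}V_j(e).\tag{3}$$
For a controller that knows the whole sequence, define
$$b_j=\sup_{\|e(0)\|=1}\ \sup_{\Delta_0,\dots,\Delta_{j-1}}\ \inf_{v(0),\dots,v(j-1)}\|e(j)\|.$$
Both sequences are submultiplicative, so Fekete's lemma gives
$$\rho_{\rm fb}(m):=\lim_j a_j^{1/j}=\inf_j a_j^{1/j},\qquad\rho_{\rm st}(m):=\lim_j b_j^{1/j}=\inf_j b_j^{1/j}.$$
Related rates and seminorm recursions are used for switched systems [10], [11]. For every gain $K$ we have $\rho_{\rm st}\le\rho_{\rm fb}\le\|A+BK\|+m$. The critical constants are
$$m_{\rm fb}=\sup\{m:\rho_{\rm fb}(m)<1\},\qquad m_{\rm st}=\sup\{m:\rho_{\rm st}(m)<1\}.$$
Stabilizability gives $0<m_{\rm fb}\le m_{\rm st}\le\infty$.

**Lemma 1.** (i) Each rate is smaller than one below its critical constant and larger than one above it.

(ii) Each $V_j$ is a norm. With $\beta:=m/\rho_{\rm fb}$, we have $\beta\le1$ and
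$$\beta\rho_{\rm fb}^j\|e\|\le V_j(e)\le\beta^{-1}\rho_{\rm fb}^j\|e\|.\tag{4}$$

*Proof.* (i) Let $m'>m$ and $\gamma=(\|A\|+m')/(\|A\|+m)>1$. If $\|\Delta\|\le m$, then $\gamma(A+\Delta)=A+\Delta'$ with $\|\Delta'\|\le m'$. Both rates therefore satisfy $\rho(m')\ge\gamma\rho(m)$, which implies the claim.

(ii) Recursion (3) preserves seminorms. Since $\max_\pm V_j(p\pm d)\ge V_j(d)$, we have $V_{j+1}\ge ma_jV_0$, so each $V_j$ is a norm. The recursion is monotone and homogeneous. Iterating the inequality thus gives $a_{i(j+1)}\ge(ma_j)^i$, and hence $ma_j\le\rho_{\rm fb}^{j+1}$. This is the upper bound, and $j=0$ gives $\beta\le1$. The lower bound follows from $V_j\ge ma_{j-1}V_0$ and $a_{j-1}\ge\rho_{\rm fb}^{j-1}$. ∎

### B. Error evolution with a known model

We first pass from the linear systems (2) to the nonlinear plants.

**Lemma 2.** If $\rho_{\rm st}(m)<1$, there are $C\ge1$ and $\lambda\in(0,1)$, depending only on $(A,B,m)$, with the following property. For every $g\in\mathcal F_m$, every $g$-trajectory $z$ on $[s,s']$ and every state $\xi$, there is a $g$-trajectory $z'$ on $[s,s']$ with $z'_x(s)=\xi$ and
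$$\|z'(t)-z(t)\|\le C\lambda^{t-s}\|\xi-z_x(s)\|.\tag{5}$$

We say that $z'$ *returns* to $z$ from $\xi$.

*Proof.* Choose $j$ with $b_j<1/2$. For each unit vector $e(0)$ and each $\Delta=(\Delta_0,\dots,\Delta_{j-1})$, some input gives $\|e(j)\|<1/2$ in (2). The same input works for all nearby $(e(0),\Delta)$. By compactness and homogeneity, there is $C_0\ge1$ such that
$$\mathcal U(\Delta)=\{v:\ \|v\|\le C_0\|e(0)\|,\ \ \|e(j)\|\le\|e(0)\|/2\ \text{in (2)}\}$$
is nonempty for all $e(0)$ and $\Delta$.

Suppose $s+j\le s'$, and fix $e(0)=\xi-z_x(s)$. Let $x^v$ be the state of the plant $g$ started at $\xi$ with inputs $z_u+v$. Let $\mathcal M(v)$ be the set of all $\Delta$ with $\|\Delta_i\|\le m$ and
$$\Delta_{t-s}\big(x^v(t)-z_x(t)\big)=g(x^v(t),t)-g(z_x(t),t),\qquad t\in[s,s+j-1].$$
The map $(v,\Delta)\mapsto\mathcal U(\Delta)\times\mathcal M(v)$ has a closed graph, and its values are nonempty convex subsets of its compact convex domain. By Kakutani's theorem [12] it has a fixed point.

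At the fixed point, $x^v-z_x$ solves (2). The state deviation is therefore halved in $j$ steps, and the pair deviates by at most $L^jC_0\|e(0)\|$ in between. Repeat this over consecutive blocks, with $v=0$ in the last incomplete one. This gives (5) with $C=2L^jC_0$ and $\lambda=2^{-1/j}$. ∎

Let $\Gamma=C/(1-\lambda)$. The second part of the next lemma is a controlled form of shadowing [13].

**Lemma 3.** Let $\rho_{\rm st}(m)<1$ and $g\in\mathcal F_m$.

(i) Every $g$-trajectory $z$ on $[s,s']$ admits a causal *tracking controller* with the following property. If $\|x(s)-z_x(s)\|$ and the $g$-defects of the controlled sequence $y$ before time $t$ are at most $\omega$, then $\|y(t)-z(t)\|\le\Gamma\omega$.

(ii) Let $y$ have $g$-defects at most $\omega$ on $[s,s']$. For every $\xi$ there is a $g$-trajectory $z'$ with $z'_x(s)=\xi$ and
$$\|z'(t)-y(t)\|\le C\lambda^{t-s}\|\xi-x(s)\|+\Gamma\omega .$$

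*Proof.* (i) Keep a plan, initially $z$. At each time $i$, replace the plan by a trajectory that returns to it from $x(i)$, and apply the first input. This changes the planned pair at time $t\ge i$ by at most $C\lambda^{t-i}\omega$. Sum over $i\le t$.

(ii) Work backward from $i=s'$. Let $z^{(i)}$ begin with the pair $y(i)$ and, if $i<s'$, return to $z^{(i+1)}$ from $G_i^g(y(i))$. Then $z^{(t)}(t)=y(t)$, and $\|z^{(i)}(t)-z^{(i+1)}(t)\|\le C\lambda^{t-i-1}\omega$ for $t>i$. Hence $\|z^{(s)}-y\|\le\Gamma\omega$. Let $z'$ return to $z^{(s)}$ from $\xi$. ∎

Tracking controllers depend on the unknown plant. They appear only in the analysis.

### C. Set estimates

Each recorded iteration $j$ provides $\bar d_j(t)=x_j(t+1)-Ax_j(t)-Bu_j(t)$. Following [4], [14], define
$$\mathcal D_t(x)=\bigcap_j\Big[\bar d_j(t)\oplus\mathcal B\big(\bar w+m\|x-x_j(t)\|\big)\Big].$$
The set of successors of $y=(x,u)$ and its distance from the data are
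$$\mathcal P_t(y)=(Ax+Bu)\oplus\mathcal D_t(x)\oplus\mathcal B(\bar w),\qquad\nu_t(y)=\min_j\|x-x_j(t)\|.$$
A sequence is *possible* if $x(t+1)\in\mathcal P_t(y(t))$ throughout. A function $g\in\mathcal F_m$ is *consistent* if $g(x,t)\in\mathcal D_t(x)$ for all $x$ and $t$. The true $f$ is consistent.

**Lemma 4.** For every possible sequence $y$ there is a consistent $g$ for which its $g$-defects are at most $\bar w$. Its $f$-defects satisfy
$$\|x(t+1)-G_t^f(y(t))\|\le L\big(\nu_t(y(t))+\bar w\big).\tag{6}$$

*Proof.* The set $\mathcal D_t(x)$ is a nonempty box whose endpoints are $m$-Lipschitz in $x$. Let $d(t)\in\mathcal D_t(x(t))$ be the value used by the sequence. Define $g(x,t)$ by clipping each coordinate of $d(t)$ to $\mathcal D_t(x)$. Then $g$ is consistent and $g(x(t),t)=d(t)$.

The box contains $f(x(t),t)$ and has diameter at most $2m\nu_t+2\bar w$. The $f$-defect is therefore at most $2m\nu_t+3\bar w$. ∎

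## IV. Safe iterative learning scheme

The scheme takes a resolution $h>0$ and a known cost $J(y)$ that is $1$-Lipschitz with respect to $\|\cdot\|$. One example is $\|x-r\|$. Another is a suitably scaled time average of Lipschitz stage costs.

The *safe pairs* are given by the target tube recursion of [15]:
$$\mathcal S_T=\mathscr X_T,\qquad\mathcal S_t=\{y\in\mathscr X_t:\mathcal P_t(y)\subseteq\pi(\mathcal S_{t+1})\}.$$
Backward induction gives the following criterion.

**(S)** Suppose a causal controller keeps every possible continuation of $y(t)\in\mathscr X_t$ feasible, either through time $T$ or until its state enters some $\pi(\mathcal S_{t'})$ with $t'>t$. Then $y(t)\in\mathcal S_t$.

The pairs from which a new measurement can be forced safely are $\mathcal E_T=\{y\in\mathcal S_T:\nu_T(y)>h\}$ and
$$\mathcal E_t=\{y\in\mathcal S_t:\ \nu_t(y)>h\ \text{ or }\ \mathcal P_t(y)\subseteq\pi(\mathcal E_{t+1})\}.$$
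Finally, $\mathcal R_s=x_0(s)\oplus\mathcal B(\sigma)$ contains the state at time $s$ of every run under the baseline.

**Algorithm 1.**

1. Compute $\mathcal S_t$ and $\mathcal E_t$ from the recorded iterations.
2. If $\mathcal R_s\subseteq\pi(\mathcal E_s)$ for some $s$, run an *exploring iteration*. Apply $\kappa$ before time $s$. Then choose inputs with $y(t)\in\mathcal E_t$, up to and including the first time at which $\nu_t(y(t))>h$. Afterwards choose inputs with $y(t)\in\mathcal S_t$. Record the iteration and return to step 1.
3. Otherwise, call the data *saturated*. Consider the causal controllers that keep every possible sequence from $\mathcal R_0$ feasible. Select one whose worst-case cost is within $h$ of the infimum, and use it in all remaining iterations. If there is none, use $\kappa$.

Alternating between set estimates and safe sets is also the idea of [8], and counting informative trials by a covering argument goes back to [16]. The new step is to show that, for $h$ independent of $T$, saturation cannot occur prematurely.

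## V. Analysis

### A. Robust constraint satisfaction

Let $P_t(h)$ be the largest number of points of $\pi(\mathscr X_t)$ with pairwise distances greater than $h$. If $\mathscr X_t\subseteq\mathcal B(R)$, then $P_t(h)\le\lceil2R/h\rceil^n$.

**Proposition 1 (Safety and termination).** Under Assumptions 1 and 2, every iteration of Algorithm 1 is feasible. There are at most $\sum_{t=0}^TP_t(h)$ exploring iterations.

*Proof.* Every true run is a possible sequence from $\mathcal R_0$, so step 3 is safe. In step 2, the baseline is feasible and gives $x(s)\in\mathcal R_s$. The recursions for $\mathcal E_t$ and $\mathcal S_t$ ensure that the required inputs exist and that $\nu_t(y(t))>h$ at some $t\le T$. For fixed $t$, the states obtained in this way are pairwise more than $h$ apart. ∎

### B. Convergence to near-optimal performance

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\rho_{\rm st}(m)<1$. There is $c_*\ge1$, depending only on $(A,B,m)$, with the following property. If $h\ge\max\{\bar w,2\sigma\}$, every iteration $k>\sum_tP_t(h)$ of Algorithm 1 satisfies
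$$J(y_k)\le\inf_{z\in\mathscr C_{c_*h}}J(z)+c_*h .$$

*Proof.* See Appendix A. ∎

The reference need not be realizable, and nothing is assumed about the iterates. The constant $c_*$, which relates the noise level to the margin and the loss in cost, is independent of $T$.

### C. Convergence independent of the horizon

Different parts of the horizon can be explored simultaneously if the baseline rejects small deviations.

**Assumption 3.** There are known $\sigma_1>0$ and $T_1\in\mathbb N$ with the following property. If $\|x(s)-x_0(s)\|\le\sigma_1$ and $\kappa$ is applied from time $s$ on, the run of (1) is feasible on $[s,T]$ and within $\sigma$ of $y_0$ on $[s+T_1,T]$.

This is required of the true plant only.

**Theorem 2.** In the setting of Theorem 1, let Assumption 3 hold, let $\mathscr X_t\subseteq\mathcal B(1)$, and fix $\delta,\ell>0$. Suppose $h\ge\max\{\bar w,2\sigma\}$ and $2c_*h\le\min\{\delta,\sigma_1\}$. There is a scheme whose iterations are all feasible and satisfy
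$$J(y_k)\le\inf_{z\in\mathscr C_{\delta,\ell}}J(z)+c_*h\qquad\text{for all }k>c'\,(1+T_1+\ell/h)\lceil2/h\rceil^n,$$
where $c'$ depends only on $(A,B,m)$.

*Proof.* See Appendix B. ∎

### D. Lower bounds

Both lower bounds use the same task. Let $\sum_{t=0}^n\chi_t\zeta^{n-t}$ be the characteristic polynomial of $A$. Starting from zero with $f=0$, apply $u(t)=\chi_t\bar u$ for $t\le n$, where $\bar u\ne0$, and zero inputs afterwards. Then $x(1)\ne0$, and $x(n+1)=0$ by the Cayley–Hamilton theorem.

Scale this trajectory to norm $1/2$ and call it $z^*$. Let $\tau\in[1,n]$ be the last time at which its state is nonzero, so that $z^*(t)=0$ for $t>\tau$. For $T>n+1$, take
$$\mathscr X_t=\mathcal B(1),\qquad y_0=0,\qquad r=z^*_x,\qquad\varepsilon_0:=\|r(\tau)\|/2,$$
with the guide $\alpha r$, $0\le\alpha\le1$.

Suppose $f(\cdot,t)=0$ for $t\le\tau$ and $f(0,t)=0$ for $t>\tau$. Then $\alpha z^*$ is a path of $f$-trajectories with margin $1/2$ and length $1/2$. For $\varepsilon\le\varepsilon_0$, a successful scheme must therefore reach $\|x_k(\tau)\|\ge\varepsilon_0$.

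**Proposition 2 (Linear lower bound).** If $m>m_{\rm fb}$ and $\varepsilon\le\varepsilon_0$, then $\mathsf N_{\rm g}(T)=\Omega(T)$.

*Proof.* Fix $m'\in(m_{\rm fb},m)$. Let $V_j$, $\beta$ and $\rho:=\rho_{\rm fb}(m')>1$ refer to $m'$, and set $Q=m/(\beta^2(m-m'))>1$. Run a safe scheme on $f=0$. We prove by induction on $k$ that
$$\|x_k(t)\|\le Q^k\rho^{t-T}\quad\text{for all }t.\tag{7}$$
This holds for $k=0$. Suppose all iterations before $k$ satisfy $\|x_j(t)\|\le\mu_t:=Q^{k-1}\rho^{t-T}$, but $\|x_k(s)\|>Q\mu_s$ for some $s$.

We alter iteration $k$ from time $s$ on. Whatever input the scheme applies at time $t$, by (3) there is a disturbance $d(t)$ with $\|d(t)\|\le m'\|x(t)\|$ and
$$V_{T-t-1}(x(t+1))\ge V_{T-t}(x(t)).$$
With these disturbances, (4) gives
$$\|x(t)\|\ge\beta^2\rho^{t-s}\|x(s)\|>\frac{m}{m-m'}\,\mu_t,\qquad t\ge s .$$
In particular, $\|d(t)\|\le m(\|x(t)\|-\mu_t)$. Define $g(\cdot,t)=0$ for $t<s$, and
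$$g(x,t)=\frac{(\|x\|-\mu_t)_+}{\|x(t)\|-\mu_t}\,d(t),\qquad t\ge s.$$
Then $g\in\mathcal F_m$, and $g$ vanishes along all earlier iterations. On the plant $g$, the scheme therefore repeats those iterations and then produces the altered one. That iteration ends with $\|x(T)\|>\mu_T\ge1$, contradicting safety.

By (7), success at iteration $k$ requires $Q^k\ge\varepsilon_0\rho^{T-\tau}$. ∎

**Proposition 3 (Exponential lower bound).** If $\rho_{\rm st}(m)>1$ and $\varepsilon\le\varepsilon_0$, then
$$\mathsf N_{\rm g}(T)\ge\tfrac12m\varepsilon_0\,\rho_{\rm st}^{\,T-\tau-1}.$$

*Proof.* For fixed $\Delta_{\tau+1},\dots,\Delta_{T-1}$, let $U(\xi)$ be the infimum of $\|e(T)\|$ in (2) over all inputs, with $e(\tau+1)=\xi$. This is a seminorm. Since $b_j\ge\rho_{\rm st}^j$, we can choose the matrices and a unit vector $q$ such that $U(q)\ge\rho_{\rm st}^{T-\tau-1}/2$.

Let $f(x,t)=0$ for $t\le\tau$ and $f(x,t)=\Delta_tx$ afterwards, and run a safe scheme on $f$. Fix $k\ge1$ and let $\nu(x)=\min_{j<k}\|x-x_j(\tau)\|$. Replacing $f(\cdot,\tau)$ by $\pm m\nu(\cdot)q$ gives two plants in $\mathcal F_m$.

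On these plants, all measurements are unchanged until time $\tau+1$ of iteration $k$. The state is then $x_k(\tau+1)\pm m\nu(x_k(\tau))q$. Safety requires $U\le1$ at both points, so $m\nu(x_k(\tau))U(q)\le1$. Each iteration thus increases $\max_j\|x_j(\tau)\|$ by at most $2/(m\rho_{\rm st}^{T-\tau-1})$. ∎

### E. The number of iterations

We can now state the main result. Implied constants depend on $A,B,m,\delta,\ell$ and $\varepsilon$.

**Theorem 3.** Consider Problem $\mathcal P$ with $\varepsilon\le\varepsilon_0$. As $T\to\infty$, both $\mathsf N(T)$ and $\mathsf N_{\rm g}(T)$ are

1. $O(1)$ if $m<m_{\rm fb}$;
2. $\Theta(T)$ if $m_{\rm fb}<m<m_{\rm st}$;
3. $e^{\Theta(T)}$ if $m>m_{\rm st}$.

Moreover, for every $m>0$,
$$\lim_{T\to\infty}\frac{\log\mathsf N_{\rm g}(T)}T=\log^+\rho_{\rm st}(m),\qquad\limsup_{T\to\infty}\frac{\log\mathsf N(T)}T\le n\log^+\rho_{\rm st}(m).\tag{8}$$
In particular, $\mathsf N(T)$ is subexponential if and only if $\rho_{\rm st}(m)\le1$.

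*Proof.* The lower bounds follow from Propositions 2 and 3 and from $\mathsf N\ge\mathsf N_{\rm g}\ge1$. For the upper bounds, take $J(y)=\|x-r\|$. We may assume that $y_0$ has margin $\delta$, since otherwise $\mathscr C_{\delta,\ell}$ is empty and replaying $u_0$ suffices.

*Case $m<m_{\rm st}$.* Theorem 1 with $\sigma=0$ and $h=\min\{\delta,\varepsilon\}/c_*$ gives $\mathsf N(T)\le1+(T+1)\lceil2/h\rceil^n$.

*Case $m<m_{\rm fb}$.* Choose $j$ with $a_j\le1/2$. The $V_i$ are norms and $B$ has full column rank. The infimum defining $V_i(e)$, $1\le i\le j$, is therefore attained at some $v_i(e)$ with $\|v_i(e)\|=O(\|e\|)$. Let
$$\kappa_t(x)=u_0(t)+v_{j-(t\bmod j)}\big(x-x_0(t)\big).$$
For every $f\in\mathcal F_m$ that has $y_0$ as a trajectory, the deviation from $x_0$ obeys (2). It is halved over each full period and grows by a bounded factor per step. Hence, for some $C_1$,
$$\|y(t)-y_0(t)\|\le C_12^{-(t-s)/j}\|x(s)-x_0(s)\|,\qquad t\ge s .$$
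Take $\sigma_1=\delta/C_1$, $h=\min\{\delta,\sigma_1,\varepsilon\}/(2c_*)$ and $\sigma=h/2$, and choose $T_1$ with $\delta2^{-T_1/j}\le\sigma$. Assumptions 2 and 3 then hold for all such $f$, and Theorem 2 gives $\mathsf N(T)=O(1)$.

*General $m$.* Let $\gamma>\max\{1,\rho_{\rm st}(m)\}$. The variables $\gamma^{T-t}y(t)$ obey a system of the form (1) with data $(A/\gamma,B/\gamma,m/\gamma)$, whose rate is $\rho_{\rm st}(m)/\gamma<1$. The scaling decreases neither margins nor tracking errors, and the scaled constraints lie in $\mathcal B(\gamma^T)$. Theorem 1, applied to the scaled tracking problem with $h$ independent of $T$, gives $\mathsf N(T)=O(T\gamma^{nT})$.

A guide longer than $\ell$ can be ignored. Given a shorter one, we also constrain the scaled state at each time to the $\delta$-neighborhood of the curve traced by the scaled guide. This preserves the margin $\delta$ of the path. The curve has length at most $\gamma^T\ell$, so its neighborhood is covered by $1+\gamma^T\ell/\delta$ balls of radius $2\delta$. Thus $P_t(h)=O(\gamma^T)$ and $\mathsf N_{\rm g}(T)=O(T\gamma^T)$. Letting $\gamma\downarrow\max\{1,\rho_{\rm st}(m)\}$ proves (8) and the third claim. ∎

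## VI. Examples

With one unactuated direction, $\rho_{\rm st}$ has a closed form.

**Proposition 4.** Let $n_u=n-1$, $B^\top p=0$ and $\|p\|_1=1$. Then
$$\rho_{\rm st}(m)=\max\{|\zeta|:\ \zeta\in\mathbb R,\ \|A^\top p-\zeta p\|_1\le m\},$$
where the maximum of the empty set is zero.

*Proof.* Minimizing $\|e(j)\|$ over the last input gives $|p^\top e(j)|$. Since $p^\top e(j)$ is affine in the earlier inputs, the infimum is zero unless it does not depend on them. Working backward, a nonzero infimum requires $p^\top(A+\Delta_t)=\zeta_tp^\top$ for $t\in[1,j-1]$. It then equals $|\zeta_1\cdots\zeta_{j-1}|\,|p^\top(A+\Delta_0)e(0)|$. Finally, $\Delta^\top p$ ranges over the $1$-norm ball of radius $m$. ∎

**A delay chain.** Let
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$
Proposition 4 gives $\rho_{\rm st}=(m-1)_+$. With $v=0$ in (2), we have $\|e(t+1)\|\le m\|e(t)\|+m\|e(t-1)\|$ for $t\ge1$. Against any input, maximal disturbances with the signs of $e_2(t)$ and $v(t)$ enforce the reverse inequality. Thus $\rho_{\rm fb}^2=m(\rho_{\rm fb}+1)$, and
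$$m_{\rm fb}=\tfrac12,\qquad m_{\rm st}=2 .$$
All three regimes occur. The tubes of [4] have $\bar m\ge1+m$, so they grow exponentially for every $m>0$.

**The batch process of [4].** Here
$$A=\begin{bmatrix}1.3070&1\\-0.6086&0\end{bmatrix},\qquad B=\begin{bmatrix}1.239\\-0.8282\end{bmatrix},\qquad p=\frac1{2.0672}\begin{bmatrix}0.8282\\1.239\end{bmatrix}.$$
We have $0\le A^\top p\le p$ entrywise, and $a:=\|A^\top p\|_1\approx0.5595$. Proposition 4 gives $\rho_{\rm st}=a+m$ for $m\ge1-a$. Some gain satisfies $A+BK=\mathbf 1p^\top A$, so $\rho_{\rm fb}\le a+m$ for all $m$. Hence
$$m_{\rm fb}=m_{\rm st}=1-a\approx0.4405 .$$
For these matrices, the tube condition $\bar m<1$ locates the true threshold. Above it, every safe scheme needs $\Omega((a+m)^T)$ iterations in the worst case.

**Full actuation.** If $B$ is invertible, then $\rho_{\rm fb}=m$ and $\rho_{\rm st}=0$. The number of iterations is bounded for $m<1$ and linear in $T$ for every $m>1$.

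## VII. Conclusion

We determined how the minimax number of safe iterations in Problem $\mathcal P$ depends on the horizon. It is bounded below the robust feedback threshold, linear between that threshold and the stabilizability threshold, and exponential beyond.

The results count iterations and not computation. Algorithm 1 uses set-valued dynamic programming, and its bounds have large constants and are exponential in the state dimension. The lower bounds concern the worst plant and use the time dependence of $f$. We have not determined the exact order at the two critical values, or the exact exponent without a guide.

## References

[1] D. A. Bristow, M. Tharayil, and A. G. Alleyne, "A survey of iterative learning control," *IEEE Control Syst. Mag.*, vol. 26, no. 3, 2006.

[2] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Trans. Autom. Control*, vol. 63, no. 7, 2018.

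[3] D. Liao-McPherson, E. C. Balta, A. Rupenyan, and J. Lygeros, "On robustness in optimization-based constrained iterative learning control," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[4] R. Zuliani, E. C. Balta, A. Rupenyan, and J. Lygeros, "Iterative learning predictive control for constrained uncertain systems," arXiv:2503.19446, 2025.

[5] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," *Proc. ICML*, 2015.

[6] M. Prajapat, J. Köhler, M. N. Zeilinger, and A. Krause, "Safe and near-optimal control with online dynamics learning," arXiv:2509.16650, 2025.

[7] Y. As, B. Sukhija, L. Treven, C. Sferrazza, S. Coros, and A. Krause, "ActSafe: Active exploration with safety constraints for reinforcement learning," arXiv:2410.09486, 2024.

[8] Y. Yang, Z. Zheng, and S. E. Li, "On the equilibrium between feasible zone and uncertain model in safe exploration," arXiv:2602.00636, 2026.

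[9] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, no. 12, 2000.

[10] J. Hu, J. Shen, and D. Lee, "Resilient stabilization of switched linear control systems against adversarial switching," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

[11] V. Kozyakin, "Minimax joint spectral radius and stabilizability of discrete-time linear switching control systems," arXiv:1712.06805, 2017.

[12] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Math. J.*, vol. 8, no. 3, 1941.

[13] S. Yu. Pilyugin, *Shadowing in Dynamical Systems*. Springer, 1999.

[14] M. Milanese and C. Novara, "Set membership identification of nonlinear systems," *Automatica*, vol. 40, no. 6, 2004.

[15] D. P. Bertsekas and I. B. Rhodes, "On the minimax reachability of target sets and target tubes," *Automatica*, vol. 7, no. 2, 1971.

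[16] S. Kakade, M. Kearns, and J. Langford, "Exploration in metric state spaces," *Proc. ICML*, 2003.

## Appendix

### A. Proof of Theorem 1

The argument has five steps.

1. Lemma 5 shows that, at saturation, a trajectory with a safe neighborhood is close to the data.
2. Lemma 6 shows that if the short excursions of the true plant are close to the data, then so are the nearby states that other consistent plants reach.
3. Lemma 7 deduces that a tube of constant radius can be maintained until time $T$.
4. Lemma 8 uses this tube to reach earlier excursions, by backward induction in time.
5. Proposition 5 carries these properties along a path of trajectories.

Throughout, $\rho_{\rm st}(m)<1$ and $\max\{\bar w,2\sigma\}\le h$. Set
$$c_0=2L\Gamma,\qquad c_1=c_0+3,\qquad\theta=\frac1{4L\Gamma^2}.$$
Choose an integer $M\ge1$ with $\lambda^M\le\theta$, and let $\Lambda=5\Gamma^2(L/\lambda)^{M+1}$. Then choose an integer $H>M$ with $\Lambda\lambda^H\le\theta/2$. Finally, set
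$$\eta=2(3L)^Hc_1h/\theta,\qquad c_*=(\Lambda+1)\eta/h .$$
The constant $c_*$ depends only on $(A,B,m)$.

We use the following terms for an $f$-trajectory $z$.

- It is *covered* at $t$ if $\nu_t(z(t))\le(c_0+1)h$.
- It is *secure* at $t$ if $z(t)\oplus\mathcal B(c_0h)\subseteq\mathcal S_t$.
- A *branch* of $z$ at $s$ is an $f$-trajectory on $[s,s']$, with $s'\le\min\{s+M,T\}$, that starts from $z_x(s)$ and whose inputs are within $5\Gamma\eta$ of $z_u$.
- It is *explored* at $s$ if all its branches at $s$ are covered throughout.

Adding data preserves the properties of being covered and explored.

We also need an open-loop estimate. If $y$ is possible and $z$ is an $f$-trajectory, then (6) and the $1$-Lipschitz continuity of $\nu_t$ give
$$\|x(t+1)-z_x(t+1)\|\le2L\|y(t)-z(t)\|+L\big(\nu_t(z(t))+h\big).$$
Suppose that $\|y(s)-z(s)\|\le c_1h$, that the inputs agree after time $s$, and that $\nu_t(z(t))\le(c_0+2)h$ on $[s,s+j-1]$. Induction then yields
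$$\|y(s+j)-z(s+j)\|\le(3L)^jc_1h .\tag{9}$$

**Lemma 5.** Let the data be saturated. Let $z$ be an $f$-trajectory on $[s,s']$ with $z_x(s)=z^0_x(s)$. If $z$ is secure on $[s,s']$, then it is covered on $[s,s']$.

*Proof.* By saturation, there is $x(s)\in\mathcal R_s\setminus\pi(\mathcal E_s)$. It satisfies $\|x(s)-z_x(s)\|\le2\sigma\le h$. We extend it to a possible sequence under the tracking controller of $z$.

Suppose $x(t)\notin\pi(\mathcal E_t)$ and the earlier $f$-defects are at most $2Lh$. Lemma 3(i) gives $\|y(t)-z(t)\|\le c_0h$, so $y(t)\in\mathcal S_t\setminus\mathcal E_t$. By the definition of $\mathcal E_t$, we have $\nu_t(y(t))\le h$. Hence $z$ is covered at $t$.

If $t<s'$, the same definition provides $x(t+1)\in\mathcal P_t(y(t))\setminus\pi(\mathcal E_{t+1})$. By (6), the new defect is at most $2Lh$, and the induction continues. ∎

The next lemma takes the place of controllability.

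**Lemma 6.** Let $z$ be explored at $s$. Let $y$ be possible and within $2\eta$ of $z$ on $[s,t]$, where $t\le s+M$. Then
$$\nu_t(y(t))+h\le C\lambda^{t-s}\|x(s)-z_x(s)\|+\theta\eta .$$

*Proof.* By Lemma 4, $y$ has $g$-defects at most $h$ for some consistent $g$. Apply Lemma 3(ii) to this $g$. It gives a $g$-trajectory $y'$ that starts from $z_x(s)$ and satisfies
$$\|y'(i)-y(i)\|\le C\lambda^{i-s}\|x(s)-z_x(s)\|+\Gamma h,\qquad i\in[s,t].$$
In particular, $\|y'-z\|\le2\eta+2C\eta+\Gamma h\le5\Gamma\eta$.

Let $z'$ be the $f$-trajectory from $z_x(s)$ with the inputs of $y'$. It is a branch of $z$, so it is covered. Since $g$ is consistent, $y'$ is possible, and (9) gives $\|y'(t)-z'(t)\|\le(3L)^Mc_1h$. Now
$$\nu_t(y(t))\le\|y(t)-y'(t)\|+\|y'(t)-z'(t)\|+\nu_t(z'(t)).$$
The claim follows because $\Gamma h+(3L)^Mc_1h+(c_0+2)h\le2(3L)^Mc_1h\le\theta\eta$. ∎

**Lemma 7.** Let $z$ be an $f$-trajectory on $[t_0,T]$. Suppose that, for each $s\ge t_0$, some $f$-trajectory $\hat z$ explored at $s$ is within $h$ of $z$ on $[s,\min\{s+M,T\}]$. If $\|x(t_0)-z_x(t_0)\|\le\theta\eta$, the tracking controller of $z$ keeps every possible sequence from $x(t_0)$ within $\eta$ of $z$. If $z$ also has margin $\eta$, then $x(t_0)\in\pi(\mathcal S_{t_0})$.

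*Proof.* We show by induction that all $f$-defects are at most $\eta/\Gamma$. Suppose this holds before time $t$. Since $\theta\le1/\Gamma$, Lemma 3(i) gives $\|y-z\|\le\eta$ on $[t_0,t]$.

Let $s=\max\{t_0,t-M\}$ and take the corresponding $\hat z$. Then $\|y-\hat z\|\le2\eta$ on $[s,t]$, and
$$\lambda^{t-s}\|x(s)-\hat z_x(s)\|\le2\theta\eta .$$
If $s=t_0$, this follows from $h\le\theta\eta$. Otherwise it follows from $\lambda^M\le\theta$.

By (6) and Lemma 6, the defect at $t<T$ is at most $L(2C+1)\theta\eta\le\eta/\Gamma$. This completes the induction. The last claim follows from (S). ∎

**Lemma 8.** Let the data be saturated, and let $z$ be an $f$-trajectory on $[0,T]$ from $\bar x$ with margin $c_*h$. Suppose that $z=z^0$, or that $z$ is secure at all times. Then $z$ is explored at all times.

*Proof.* First, $z$ is covered at all times. For $z=z^0$ this holds because $\|z^0-y_0\|\le\sigma$. Otherwise it follows from Lemma 5.

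We use backward induction. Suppose $z$ is explored at all times after $s$, and let $z'$ be a branch on $[s,s']$.

*Step 1: joining $z$ to the branch.* Take an integer $q\ge\Lambda\eta/h$. Let $z^{[0]}=z$, and define $f$-trajectories $z^{[1]},\dots,z^{[q]}$ on $[0,T]$ as follows.

- Before time $s$, $z^{[i]}$ equals $z$.
- On $[s,s']$, it starts from $z_x(s)$ and uses the inputs $(1-i/q)z_u+(i/q)z'_u$.
- From time $s'+1$ on, it returns to $z^{[i-1]}$.

Then $z^{[q]}=z'$ on $[s,s']$. On this interval, consecutive trajectories differ by at most $5\Gamma\eta L^{t-s}/q$. The same bound holds for their states at $t=s'+1$. By (5) and the definition of $\Lambda$, for all $t\ge s$,
$$\|z^{[i]}(t)-z^{[i-1]}(t)\|\le\frac{\Lambda\lambda^{t-s}\eta}q\le h,\qquad\|z^{[i]}(t)-z(t)\|\le\Lambda\lambda^{t-s}\eta .\tag{10}$$

Let $I=[s,\min\{s+H-1,T\}]$, which contains $[s,s']$. We show by induction on $i$ that $z^{[i]}$ is covered on $I$. This holds for $i=0$. Suppose it holds for $i-1$.

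*Step 2: $z^{[i]}$ is secure on $I$.* By (10), $\nu_t(z^{[i]}(t))\le(c_0+2)h$ on $I$. Take $t\in I$ and a pair $y(t)$ within $c_0h$ of $z^{[i]}(t)$, and continue with the inputs of $z^{[i]}$.

By (9), every possible continuation stays within $(3L)^Hc_1h=\theta\eta/2$ of $z^{[i]}$ through time $\min\{s+H,T\}$. By (10), it stays within $(\Lambda+1)\eta=c_*h$ of $z$, so it is feasible.

If $s+H\le T$, its state at that time is within $\theta\eta/2+\Lambda\lambda^H\eta\le\theta\eta$ of $z_x(s+H)$. Since $z$ is explored at all times from $s+H$ on, Lemma 7 with $\hat z=z$ places this state in $\pi(\mathcal S_{s+H})$. Whether or not $s+H\le T$, criterion (S) gives $y(t)\in\mathcal S_t$.

*Step 3: $z^{[i]}$ is covered on $I$.* If $z=z^0$, apply Lemma 5 on $I$. Otherwise, $z^{[i]}$ is also secure before time $s$, where it equals $z$, and we apply Lemma 5 on $[0,\max I]$.

For $i=q$, this shows that $z'$ is covered. Hence $z$ is explored at $s$. ∎

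**Proposition 5.** Let the data be saturated. Consider a finite sequence of $f$-trajectories from $\bar x$ with margin $c_*h$. Suppose the first is $z^0$ and consecutive ones are within $h$ of each other. Then all of them are explored at all times.

*Proof.* Lemma 8 applies to $z^0$. Suppose a member $z^-$ is explored at all times, and let $z$ be the next one. Since short pieces of $z^-$ are branches of $z^-$, it is covered.

Let $y$ be within $c_0h$ of $z(t)$. Then $y$ is within $c_1h$ of $z^-(t)$, so $y\in\mathscr X_t$. If $t<T$, estimate (9) shows that every element of $\mathcal P_t(y)$ is within $3Lc_1h\le\theta\eta$ of $z^-_x(t+1)$. By Lemma 7, it belongs to $\pi(\mathcal S_{t+1})$. Thus $z$ is secure at all times, and Lemma 8 applies. ∎

*Proof of Theorem 1.* By Proposition 1, the data are saturated after at most $\sum_tP_t(h)$ iterations. Let $z\in\mathscr C_{c_*h}$. Subdividing its path and applying Proposition 5 shows that $z$ is explored at all times.

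Every state in $\mathcal R_0$ is within $2\sigma\le\theta\eta$ of $\bar x$. By Lemma 7, the tracking controller of $z$ is admissible in step 3 of Algorithm 1, with worst-case cost at most $J(z)+\eta$. The selected controller therefore achieves $J(y_k)\le J(z)+\eta+h\le J(z)+c_*h$. ∎

### B. Proof of Theorem 2

Let $W=\max\{M,T_1,\lceil4\Gamma\ell/h\rceil\}$. For each integer $i\ge1$ with $(i-1)W\le T$, define the window
$$I_i=[(i-2)W,(i+2)W]\cap[0,T].$$
If $(i+2)W<T$, add the constraint $\|x-x_0((i+2)W)\|\le\sigma_1$ at the end of this window.

*The scheme.* Treat the five residue classes of $i$ modulo $5$ one after another. For a given class, run steps 1 and 2 of Algorithm 1 on all its windows simultaneously, with each window as its own horizon. Apply $\kappa$ outside the windows, at the last time of each window that ends before $T$, and in each window whose data have become saturated. After the fifth class, execute step 3 on $[0,T]$ with all data and the original constraints.

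Windows of one class are separated by $W\ge T_1$ steps. By Assumptions 2 and 3, the baseline is feasible wherever it is used. In each window, it also keeps $x(s)\in\mathcal R_s$ until exploration begins. The proof of Proposition 1 therefore applies to each window. All iterations are feasible, and at most $5(4W+1)\lceil2/h\rceil^n$ of them explore.

*Performance.* Let $z\in\mathscr C_{\delta,\ell}$. Parametrize its path as a $1$-Lipschitz map $\alpha\mapsto z^\alpha$, $0\le\alpha\le\ell$, from $z^0$ to $z^\ell=z$. On $I_i$, define
$$\phi(t)=\frac\ell W\big(2W-|t-iW|\big),\qquad\tilde z^\alpha(t)=z^{\min\{\alpha,\phi(t)\}}(t).$$
The sequence $\tilde z^\alpha$ has the same initial state as $z^0$ on $I_i$, and its $f$-defects are at most $\ell/W$. By Lemma 3(ii), there is an $f$-trajectory $\hat z^\alpha$ with that initial state and within $h/4$ of $\tilde z^\alpha$. We take $\hat z^0=z^0$.

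On a grid of values of $\alpha$ from $0$ to $\ell$ with spacing at most $h/2$, consecutive trajectories $\hat z^\alpha$ are within $h$ of each other. Their margin in the original constraints is at least $\delta-h/4\ge c_*h$. Since $\phi((i+2)W)=0$, their margin in the added constraint is at least $\sigma_1-\sigma-h/4\ge c_*h$.

Apply Proposition 5 on $I_i$, with $z^0_x(\min I_i)$ in place of $\bar x$. It shows that $\hat z^\ell$ is explored once the window is saturated, and it remains so as data are added.

Every $s\in[0,T]$ satisfies $(i-1)W\le s<iW$ for some $i$. On $[s,\min\{s+M,T\}]\subseteq I_i$ we have $\phi\ge\ell$, so $\hat z^\ell$ is within $h$ of $z$ there. The hypothesis of Lemma 7 thus holds for $z$ with $t_0=0$. As in the proof of Theorem 1, step 3 achieves a cost of at most $J(z)+c_*h$. ∎
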